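# A FINITE SOR ALGORITHM FOR THE LEAST TWO-NORM SOLUTION OF A LINEAR PROGRAM WITH A BOUND DEPENDING ONLY ON THE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lucidi proposed to compute the least 2-norm solution of a linear program by applying successive overrelaxation (SOR) to a quadratic perturbation and then solving the equations selected by the positive multipliers. His termination theorem assumes independent active constraints and strict complementarity, and it gives no bound on the work.

We give two SOR algorithms which, in exact arithmetic, find this solution for every solvable linear program. Let there be $n$ variables and $N$ constraints, sign constraints included, and let $H$ bound a Hoffman constant of the row-normalized matrix. The first algorithm has preselected parameters and solves one linear system. It is exact after $O(N^2H^2L^3\log(NHL))$ sweeps, where $L$ is a given bound on the logarithms of the sizes and nonzero gaps of the problem. The second also solves $O(nN\log(NH))$ least squares problems. It stops after $O(nN^4H^2\log^4(NH))$ sweeps, whatever the real cost vector and right-hand side. The constant $H$ is polynomial for totally unimodular matrices, but can be exponentially large in general.

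AMS (MOS) Subject Classifications: 90C05, 90C20

Key Words: Linear programming, Least norm solution, Successive overrelaxation, Finite termination

## 1. INTRODUCTION

A sufficiently small quadratic perturbation of a solvable linear program is solved by the optimal point of least 2-norm [1], [2]. The dual of the perturbed problem has only sign constraints, so SOR can treat it one row at a time without altering the matrix [3], [4]. Lucidi [5] added a final step, in which the constraints with positive multipliers are solved as equations. His Theorem 3 states that this eventually gives the exact solution, provided that the active gradients are linearly independent and strict complementarity holds.

That theorem excludes degenerate problems and does not say how long one must wait. We shall see that, even with one variable and under both assumptions, the wait can be exponential in the length of the data. For some of the parameter sequences allowed in [5] it is infinite.

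Later work proved linear convergence of SOR schemes [6], [7], with estimates that depend on the cost $c$ and the right-hand side $b$ as well as on the matrix $A$. Two results on other first order methods are closer to ours. Cole, Hertrich, Tao and Végh [8] solve linear programs approximately in a number of gradient steps that is cubic in an integer circuit imbalance of $A$ and in the logarithm of the data and accuracy. They note that their method can be combined with [12] to reach an exact optimum, which need not have least norm. Fujishige, Kitahara and Végh [9] combine first order steps with projections and obtain exact termination within a bound depending only on $A$. Their problem is nonnegative least squares, which corresponds to $b=0$ here.

We improve the theorem of [5] in two stages, assuming only that the linear program is solvable. Theorem 2 keeps its form: there are preselected parameters, SOR sweeps, and one linear system read from the support of the multipliers. The number of sweeps is now explicit and depends only polylogarithmically on the gaps of the problem. Theorem 3 and Corollary 1 allow intermediate least squares problems and remove all dependence on $b$ and $c$. We know of no earlier SOR method with either guarantee.

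These are advances for relaxation methods. We do not lower the best operation counts of algorithms based on dense linear algebra. For those, bounds independent of $b$ and $c$ are known for linear and separable quadratic programs [10], [11], [12], [13], and strongly polynomial algorithms for linear programming have recently appeared (see [14]).

Several ideas are borrowed. Our subproblem is a step of Rockafellar's proximal method of multipliers [15]. Nested scalings of cost and right-hand side come from network flows [16] and from [12]. That a sufficiently large variable stays positive is the principle of Tardos [10], and the use of an equality constrained problem to skip scales follows Végh [17]. What joins them to SOR is Theorem 1: a fixed number of sweeps halves the error in the right-hand side while changing the cost very little.

Section 2 states the problem. Section 3 shows how the least 2-norm solution is recovered in the degenerate case. Section 4 studies the perturbed subproblem, and Section 5 contains the algorithms.

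All norms are 2-norms and $E$ is the identity matrix. For an index set $K$, $G_K$ is the matrix with rows $G_i$, $i\in K$, and $G_K^+$ is its pseudoinverse. Products over an empty index set are zero. We write $y_+$ for the positive part of $y$ and $\operatorname{supp}y$ for its support. A vector $z$ *conforms* to $\mu$ if $z_i\mu_i>0$ whenever $z_i\ne0$. Arithmetic, including square roots, is exact. The relaxation factor $\omega\in(0,2)$ is fixed, and constants in $O(\cdot)$ depend only on $\omega$.

## 2. PROBLEM FORMULATION

The linear program is

$$\text{Max } c^Tx\quad\text{s.t. } Ax\le b,\ x\ge0, \tag{1}$$

where $A\in R^{m\times n}$ has no zero row. We assume throughout that its solution set $\bar X$ is nonempty, and we denote by $\bar x$ the point of $\bar X$ of least norm.

Put $N=m+n$. After dividing each constraint by the norm of its row, we write the feasible set as $X=\{x:Gx\le h\}$, where $G$ has $N$ rows of unit length. Let $s(x)=h-Gx$. For $K\subseteq\{1,\dots,N\}$ let

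$$F_K=\{x\in X:G_Kx=h_K\},\qquad r_K(x)^2=\sum_{i\in K}(G_ix-h_i)^2+\sum_{i\notin K}(G_ix-h_i)_+^2 .$$

For a fixed $\tau\ge0$ we consider the problems

$$\text{Min } \tfrac{\tau}{2}\|x\|^2-c'^Tx\quad\text{s.t. } Gx\le h' \tag{2}$$

with varying data $(c',h')$. We say that $(x,y)$ *solves* $(c',h')$ if it satisfies the KKT conditions

$$\tau x+G^Ty=c',\qquad h'-Gx\ge0,\qquad y\ge0,\qquad y^T(h'-Gx)=0. \tag{3}$$

If two pairs solve possibly different problems, with multipliers $y,y'$ and slack vectors $\sigma,\sigma'$, then

$$(\sigma_i-\sigma_i')(y_i-y_i')\le0\qquad\text{for every } i. \tag{4}$$

We call $y$ *$V$-optimal* if some pair $(\hat x,y)$ solves $(\hat c,h)$ with $\|\hat c-c\|\le V$. The right-hand side is exact in this definition.

The condition number of the matrix is

$$H_A=\max\{\|G_I^+\|:\text{ the rows of }G_I\text{ are linearly independent}\}\ge1,$$

and $H$ denotes any number with $H\ge H_A$. The *gaps* of (1) are the positive numbers among

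$$s_i(\bar x),\qquad \min_x r_K(x),\qquad \min_{z\ge0}\|c-G_K^Tz\|,\qquad \min_z\|\bar x-G_K^Tz\|, \tag{5}$$

taken over all $i$ and $K$. The second quantity is the distance from $h$ to a polyhedral cone. It is therefore attained, and it vanishes exactly when $F_K\neq\emptyset$.

An integer $L$ is *admissible* if every gap is at least $2^{-L}$ and

$$2^L\ge\max\{N,H_A,\|c\|,\|\bar x\|\}.$$

Since there are finitely many gaps, every large $L$ is admissible.

**REMARK 1.** For rational data, $L$ can be taken polynomial in the input length. Indeed, apart from the row normalization, $\bar x$ and the minimizers in (5) are obtained from rational linear systems, to which Cramer's rule applies.

Let $\kappa$ be the largest ratio between the absolute values of two nonzero entries of a support-minimal nonzero vector $(x,Ax)$. This circuit imbalance is at most the integer one used in [8]. Each column $x$ of the inverse of a nonsingular $n\times n$ submatrix of $\binom{A}{-E}$ gives such a vector with an entry $\pm1$. Every independent set of rows extends to such a submatrix, so

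$$H_A\le n\kappa\max\{1,\max_i\|A_i\|\}.$$

For a totally unimodular matrix, $\kappa=1$ and $H_A\le n^{3/2}$.

## 3. RECOVERY OF THE LEAST 2-NORM SOLUTION

We first collect standard estimates of the type introduced by Hoffman [18].

**PROPOSITION 1.**

a) For every $\mu\in R^N$ there is a $z$ conforming to $\mu$ with $G^Tz=G^T\mu$ and $\|z\|\le H\|G^T\mu\|$. If no nonzero vector of the null space of $G^T$ conforms to $\mu$, then $\|\mu\|\le H\|G^T\mu\|$.

b) $\|G_K^+\|\le H$ for every $K$.

c) Let $F_K\ne\emptyset$ and let $x'$ be the projection of $x$ on $F_K$. Then $x-x'=G^T\mu$, where $\mu$ vanishes on the constraints inactive at $x'$, $\mu_i\ge0$ for $i\notin K$, and $\|\mu\|\le H\|x-x'\|$. Moreover $\|x-x'\|\le Hr_K(x)$.

**PROOF.** a) The vectors $z$ that conform to $\mu$ and satisfy $G^Tz=G^T\mu$ form a nonempty polyhedron inside an orthant. This polyhedron has a vertex. The support of any vertex indexes independent rows, so all vertices satisfy the bound. Under the further hypothesis the polyhedron is bounded, and $\mu$ is a convex combination of its vertices.

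b) Let $I\subseteq K$ index a basis of the row space of $G_K$. For $x$ in that space, $\|G_Kx\|\ge\|G_Ix\|\ge\|x\|/H$.

c) The KKT conditions of the projection give a vector $\mu$ with the stated signs, and part a) lets us impose the norm bound. Then

$$\|x-x'\|^2=\mu^T(Gx-h)\le\|\mu\|\,r_K(x)\le H\|x-x'\|\,r_K(x).\qquad∎$$

In a degenerate problem the support of a multiplier need not be the active set. It still determines $\bar x$.

**PROPOSITION 2.** Let $L$ be admissible and $\tau=2^{-2L-2}$. Let $y$ be $V$-optimal with $V\le\tau2^{-L-2}$, and let $K=\operatorname{supp}y$. Then $G_K\bar x=h_K$ and $\bar x=G_K^+h_K$.

**PROOF.** Let $(x_\tau,y_\tau)$ solve $(c,h)$. Comparing objective values with those of $\bar x$ gives $\|x_\tau\|\le\|\bar x\|$. Hence $\|c-G^Ty_\tau\|\le\tau2^L<2^{-L}$. By (5), $c$ is a nonnegative combination of rows active at $x_\tau$. Thus $x_\tau\in\bar X$, and so $x_\tau=\bar x$.

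Let $(\hat x,y)$ solve $(\hat c,h)$ with $\|\hat c-c\|\le V$. The points $\hat x$ and $\bar x$ are the projections of $\hat c/\tau$ and $c/\tau$ on $X$, so $\|\hat x-\bar x\|\le V/\tau<2^{-L}$. The constraints in $K$ are active at $\hat x$. By (5) they are also active at $\bar x$.

Furthermore,

$$\|c-G^Ty-\tau\bar x\|\le2V\le\tau2^{-L-1}. \tag{6}$$

This gives $\|c-G^Ty\|<2^{-L}$, so by (5) the vector $c$ lies in the row space of $G_K$. Dividing (6) by $\tau$ now shows that $\bar x$ is within $2^{-L-1}$ of that row space. By (5) it belongs to it. A solution of $G_Kx=h_K$ in the row space equals $G_K^+h_K$. ∎

The next statement adapts the argument of [5, Proposition 2] to dependent active constraints.

**PROPOSITION 3.** Let $(x^*,y^*)$ solve $(c,h)$ for $\tau=0$. Let $\eta$ be the smallest positive entry of $y^*$, with $\eta=1$ if $y^*=0$. Then $\bar x$ is the solution of (2) with data $(c,h)$ and

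$$\tau=\frac{\eta}{H(1+\|x^*\|)}. \tag{7}$$

**PROOF.** We have $\bar X=F_K$ for $K=\operatorname{supp}y^*$. Proposition 1c) with $x=0$ gives $-\bar x=G^T\mu$ with $\|\mu\|\le H\|\bar x\|\le H\|x^*\|$. Thus $y^*+\tau\mu\ge0$, and $(\bar x,y^*+\tau\mu)$ satisfies (3). ∎

## 4. PERTURBATION OF THE COST AND OF THE RIGHT-HAND SIDE

We need an estimate for SOR in terms of the initial distance to the solution, because the initial error in the objective may be arbitrarily large. The argument is the usual one for matrix splittings [3], [7].

Put $\theta=1/\omega-1/2$ and $R=N+1/\omega$. For $0<\lambda\le1$ let $\nu(\lambda)$ be the least integer $\nu\ge2$ such that

$$2R^6N^2(1+2\lambda\theta/R^2)^{2-\nu}\le\lambda^5\theta^3 .$$

Thus $\nu(\lambda)=O(N^2\lambda^{-1}\log(N/\lambda))$.

**PROPOSITION 4.** Let $M$ be a symmetric $N\times N$ matrix with unit diagonal and eigenvalues at least $\lambda$. Let $y^\circ$ minimize $f(y)=\frac12y^TMy+q^Ty$ over $y\ge0$. A *sweep* replaces $y_i$ by $(y_i-\omega(My+q)_i)_+$ for $i=1,\dots,N$ in turn. If $y$ results from $\nu(\lambda)$ sweeps started at $y^0\ge0$, then there is a vector $p$ such that

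$$My+q+p\ge0,\qquad y^T(My+q+p)=0, \tag{8}$$

$$\lambda\|y-y^\circ\|\le\|p\|\le\frac{\lambda^2}{N}\|y^0-y^\circ\|. \tag{9}$$

**PROOF.** Let $U$ be the strictly upper triangular part of $M$, and put $C=(1-1/\omega)E+U$. Since $|M_{ij}|\le1$, we have $\|C\|\le R$. For every $d$,

$$d^T(M/2-C)d=\theta\|d\|^2. \tag{10}$$

Let $y^t$ be the result of $t$ sweeps, and put $d^t=y^{t-1}-y^t$ and $g_t=f(y^t)-f(y^\circ)$. By the definition of a sweep, $y^t$ satisfies (8) with $p^t=Cd^t$. Strong convexity then gives $\lambda\|y^t-y^\circ\|\le\|p^t\|$ and

$$g_t\le\frac{\|p^t\|^2}{2\lambda}\le\frac{R^2\|d^t\|^2}{2\lambda}.$$

Expanding $f$ at $y^t$ and using (8) and (10), we get $g_{t-1}-g_t\ge\theta\|d^t\|^2$. Consequently

$$g_t\le\frac{g_{t-1}}{1+2\lambda\theta/R^2},\qquad \|p^t\|^2\le\frac{R^2g_{t-1}}{\theta}. \tag{11}$$

It remains to bound $g_1$. Put $e^t=y^t-y^\circ$. The complementarity conditions for $y^1$ and $y^\circ$ imply

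$$(e^1)^T\big((M-C)e^1+Ce^0\big)\le0.$$

By (10), $\theta\|e^1\|\le R\|e^0\|$. Hence $\|d^1\|\le2R\|e^0\|/\theta$ and $g_1\le2R^4\|e^0\|^2/(\lambda\theta^2)$. Together with (11) and the definition of $\nu(\lambda)$, this proves (9). ∎

Both algorithms are built from the following operation.

**SOR STEP**

Data: vectors $x$, $c'$, $\hat y\ge0$ and numbers $\Delta>0$, $V>0$, $0<\gamma\le1/2$.

Set

$$\alpha=\frac{\gamma V}{3H\Delta},\qquad\beta=\frac{\Delta}{12HV},\qquad\varepsilon=\tau+\alpha,\qquad\lambda=\frac{\gamma}{40H^2}.$$

Starting from $\hat y$, apply $\nu(\lambda)$ sweeps to

$$\underset{y\ge0}{\text{Min}}\ \ \frac1{1+\varepsilon\beta}\Big(\tfrac12\|G^Ty-c'-\alpha x\|^2+\varepsilon h^Ty+\tfrac{\varepsilon\beta}{2}\|y-\hat y\|^2\Big). \tag{12}$$

Call the result $y^+$, and set

$$x^+=\frac{c'+\alpha x-G^Ty^+}{\varepsilon},\qquad c^+=c'-\alpha(x^+-x). \tag{13}$$

Problem (12) differs from the dual problem of [4], [5] by a shifted cost and a diagonal term. If $G^Ty$ is kept up to date, relaxing $y_i$ uses only the row $G_i$, so sparsity is preserved.

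**THEOREM 1.** Assume that:

a) $\hat y$ is $V$-optimal and $\|c'-c\|\le V$.

b) Some pair $(x,y')$ solves $(c',h')$, where $\|h'-h\|\le\Delta$.

Then $(x^+,y^+)$ solves $(c^+,h^+)$ for some $h^+$, and

$$\|h^+-h\|\le\frac\Delta2,\quad\|c^+-c'\|\le\gamma V,\quad\|x^+-x\|\le3H\Delta,\quad\|y^+-\hat y\|\le3HV.$$

**PROOF.** Let $y^\circ$ be the exact solution of (12), and define $x^\circ,c^\circ$ from it by (13). Put $d=x^\circ-x$ and $w=y^\circ-\hat y$. The optimality conditions of (12) say that $(x^\circ,y^\circ)$ solves $(c^\circ,h^\circ)$, where

$$c^\circ=c'-\alpha d,\qquad h^\circ=h+\beta w.$$

We first compare this pair with $(x,y')$. By (3), $d=-G^T(y^\circ-y')/\varepsilon$. Proposition 1a) gives a vector $z$ conforming to $y^\circ-y'$ with $d=-G^Tz$ and $\|z\|\le H\|d\|$. By (4), $z^T(h^\circ-h'-Gd)\le0$, that is, $\|d\|^2\le-z^T(h^\circ-h')$. Therefore

$$\|d\|\le H(\Delta+\beta\|w\|). \tag{14}$$

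Next we compare it with a pair $(\hat x,\hat y)$ that solves $(\hat c,h)$, where $\|\hat c-c\|\le V$. The difference of the slack vectors is

$$\sigma=\beta w-G(x^\circ-\hat x),$$

and $\sigma_iw_i\le0$ for all $i$ by (4). If a nonzero $z$ with $G^Tz=0$ conformed to $w$, we would have $0\ge z^T\sigma=\beta z^Tw>0$. Hence $\|w\|\le H\|G^Tw\|$ by Proposition 1a).

The inequality $w^T\sigma\le0$ also gives $(x^\circ-\hat x)^TG^Tw\ge0$. Since $\tau(x^\circ-\hat x)+G^Tw=c^\circ-\hat c$, it follows that $\|G^Tw\|\le\|c^\circ-\hat c\|$. Therefore

$$\|w\|\le H(2V+\alpha\|d\|). \tag{15}$$

With $\xi=\|d\|/(H\Delta)$ and $\zeta=\|w\|/(HV)$, inequalities (14) and (15) give $\xi\le1+\zeta/12$ and $\zeta\le2+\xi/6$. Thus

$$\|d\|\le2H\Delta,\qquad\|w\|\le\tfrac52HV. \tag{16}$$

We now account for stopping SOR early. The Hessian of (12) has unit diagonal, and its eigenvalues are at least

$$\frac{\alpha\beta}{1+\alpha\beta}=\frac{\gamma}{36H^2+\gamma}\ge\lambda.$$

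Proposition 4 supplies a vector $p$ with $\|p\|\le3\lambda^2HV/N$. Using $\lambda\le1/80$, $\|G\|\le\sqrt N$ and $HV/\alpha=3\Delta/(40\lambda)$, we obtain

$$\|y^+-y^\circ\|\le\frac{3\lambda HV}{N}\le\frac{HV}2,\qquad \|x^+-x^\circ\|\le\frac{\sqrt N}{\alpha}\|y^+-y^\circ\|\le\frac\Delta4.$$

With (16), these prove the last two bounds of the theorem. The second bound follows from $\|c^+-c'\|\le3\alpha H\Delta=\gamma V$.

Finally, (8) says that $(x^+,y^+)$ solves $(c^+,h^+)$ with

$$h^+=h+\beta(y^+-\hat y)+(1/\varepsilon+\beta)p.$$

The middle term has norm at most $\Delta/4$. The last has norm at most $2\|p\|/\alpha\le\lambda\Delta\le\Delta/4$. ∎

**REMARK 2.** If $\hat y$ is $V$-optimal, assumption b) holds for $c'=c$ and

$$x=\frac{c-G^T\hat y}{\tau},\ \ \Delta=\frac{\sqrt N\,V}{\tau}\quad(\tau>0);\qquad\quad x=0,\ \ \Delta=1+\|h\|\quad(\tau=0). \tag{17}$$

In the first case take $y'=\hat y$ and $h'=h+G(x-\hat x)$, and note that $x-\hat x=(c-\hat c)/\tau$. In the second take $h'=0$ and let $y'$ be a dual solution of (1).

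## 5. TWO ALGORITHMS WITH FINITE TERMINATION

We begin by showing why the iteration of [5] has to be changed. That iteration makes $N^k$ sweeps with perturbation parameter $\varepsilon^k$, where $\varepsilon^k\to0$ and $N^k\to\infty$.

**EXAMPLE.** Maximize $x$ subject to $x\le1$, $x\le1+\delta$ and $x\ge0$, where $0<\delta\le1/8$. All the assumptions of [5, Theorem 3] hold. Take $\omega=1$, all $\varepsilon^k\le1/2$, and starting multipliers $(u_1,u_2,v)=(0,1,0)$. A sweep of the method of [5] with parameter $\varepsilon$ leaves $v=0$ and sets

$$u_1\leftarrow(1-\varepsilon-u_2)_+,\qquad u_2\leftarrow\big(\min\{1-\varepsilon,u_2\}-\varepsilon\delta\big)_+.$$

Thus $u_2\ge\frac12-\delta\sum\varepsilon$, where the sum is over the sweeps performed. While $u_2>0$, the selected equations include $x=1+\delta$ and cannot give $\bar x=1$.

At least $1/\delta$ sweeps are therefore needed, although $H_A=1$ and some $L=O(\log(1/\delta))$ is admissible. For $\varepsilon^k=2^{-k}$ and $N^k=k$ the sum never exceeds $2$, and $\bar x$ is never found. So the theorem of [5] needs a further condition on its sequences.

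Our first algorithm repeats one preselected cycle of values of $\varepsilon$.

**ALGORITHM I**

Data: $H$ and $L$. Set $\tau=2^{-2L-2}$, $T=5L+4$, $\gamma=1/(4T)$ and $y^0=0$.

To obtain $y^{k+1}$, put $\hat y=y^k$, $V=2^{L+1-k}$ and $c'=c$, and choose $x,\Delta$ by (17). Perform $T$ SOR steps with $\hat y$ and $V$ fixed, replacing $(x,c',\Delta)$ by $(x^+,c^+,\Delta/2)$ after each. Let $y^{k+1}$ be the last $y^+$.

**THEOREM 2.** Assume that (1) is solvable, $H\ge H_A$, and $L$ is admissible. Let $K^k=\operatorname{supp}y^k$. Then for all $k\ge4L+5$ the system $G_{K^k}x=h_{K^k}$ is consistent and

$$G_{K^k}^+h_{K^k}=\bar x.$$

The first $4L+5$ iterations take $O(N^2H^2L^3\log(NHL))$ sweeps.

**PROOF.** We show by induction that $y^k$ is $2^{L+1-k}$-optimal. This holds for $k=0$ because $(\bar x,0)$ solves $(\tau\bar x,h)$.

Suppose that it holds for $k$. Throughout the next iteration $\|c'-c\|\le T\gamma V=V/4$, so by Remark 2 we may apply Theorem 1 to each of the $T$ steps. The final pair $(x,y^{k+1})$ solves some $(c',h')$ with

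$$\|h'-h\|\le\delta:=2^{-T}\sqrt N\,V/\tau<2^{-L}.$$

For $K=K^{k+1}$ we have $r_K(x)\le\delta$, and hence $F_K\ne\emptyset$ by (5). Proposition 1c) gives $x'\in F_K$ with $\|x'-x\|\le H_A\delta$. The pair $(x',y^{k+1})$ solves $(c'+\tau(x'-x),h)$, and

$$\tau H_A\delta=2^{-T}\sqrt N\,H_AV\le V/4.$$

So $y^{k+1}$ is $V/2$-optimal, which completes the induction.

For $k\ge4L+5$ we have $2^{L+1-k}\le\tau2^{-L-2}$, and Proposition 2 applies. Up to that iteration there are $O(L^2)$ SOR steps, each with $1/\lambda=160TH^2$. ∎

**REMARK 3.** No knowledge of the data is needed for eventual exactness. For $j=1,2,\dots$ run $4L+5$ iterations with $H=L=2^j$. Every output from some $j$ on equals $\bar x$. The number of sweeps up to that point is polynomial in $N$, $H_A$ and the least admissible $L$.

With preselected parameters, however, no fixed iterate can be correct for all $b$, because the multipliers depend continuously on $b$. In the example with $\delta=0$, a correct support contains one of the two upper bounds. It still contains that bound after the bound is raised slightly, and it is then incorrect.

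To remove the dependence on $b$ and $c$, we skip the scales at which nothing is learned. From now on let

$$\ell=\lceil\log_2(80N^2H^2)\rceil,\qquad\gamma=\frac1{16N\ell}.$$

**PHASE** $(\hat y,V)$

Step 0: Set $c'=c$ and $K=\{1,\dots,N\}$. Choose $x,\Delta$ by (17).

Step 1: Perform $\ell$ SOR steps with $\hat y$ and $V$ fixed, replacing $(x,c',\Delta)$ by $(x^+,c^+,\Delta/2)$ after each. Let $y$ be the last $y^+$.

Step 2: If $s_i(x)\ge10H\Delta$ for some $i\in K$, remove all such $i$ from $K$ and go to Step 1.

Step 3: Replace $x$ by $x+G_K^+s_K(x)$. Then set $c'=\tau x+G^Ty$ and $\Delta=\|s_K(x)\|$. If $\Delta>0$, go to Step 1. Otherwise return $(x,y)$.

**PROPOSITION 5.** Let $\hat y$ be $V$-optimal, with $V>0$. The phase executes Step 1 at most $2N+1$ times. It returns a pair $(x,y)$ that solves $(c',h)$, with $\|c'-c\|\le V/2$ and $\|y-\hat y\|\le3HV$.

**PROOF.** Call one execution of Step 1, together with the steps that follow it, a *cycle*. Let $\Delta_0$ be the value of $\Delta$ at the start of a cycle. We show inductively, for up to $2N+2$ cycles, that the assumptions of Theorem 1 hold and that each cycle starts with

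$$s_i(x)\ge10H\Delta_0\qquad(i\notin K). \tag{18}$$

For the first cycle this follows from Remark 2.

By Theorem 1, Step 1 moves $x$ by at most $6H\Delta_0$. Afterwards $\Delta=2^{-\ell}\Delta_0$ and $s_i(x)\ge4H\Delta_0$ for $i\notin K$. Thus (18) holds for the next cycle if $K$ is reduced in Step 2.

Suppose instead that Step 3 is reached. The pair $(x,y)$ solves a problem whose right-hand side is within $\Delta$ of $h$. Hence $\operatorname{supp}y\subseteq K$, and $-\Delta\le s_i(x)<10H\Delta$ for $i\in K$. It follows that

$$\|s_K(x)\|\le10\sqrt N\,H\,2^{-\ell}\Delta_0\le\frac{\Delta_0}{8N^{3/2}H}. \tag{19}$$

By Proposition 1b), Step 3 moves $x$ by at most $\Delta_0/(8N^{3/2})$. The new value of $\Delta$ is $\min_z\|s_K(z)\|$, which is at most $\Delta_0/8$. The slacks outside $K$ remain at least $3H\Delta_0$, so (18) is preserved. The new pair solves $(c',h')$ with $h'_K=G_Kx$ and $h'_i=h_i$ for $i\notin K$. This is assumption b) of Theorem 1.

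Two consecutive cycles cannot both reach Step 3. The second would start with $\Delta_0=\min_z\|s_K(z)\|>0$ for the same $K$, contradicting (19).

It remains to bound the change in $c'$. The SOR steps contribute at most $(2N+2)\ell\gamma V\le V/4$. Since $\Delta_0$ decreases from cycle to cycle, (17) gives $\tau\Delta_0\le\sqrt N\,V$. Each of the at most $N+1$ executions of Step 3 therefore contributes at most $V/(8N)$. Thus $\|c'-c\|\le V/2$ throughout, and the induction is complete.

Among $2N+2$ cycles at least $N+1$ would reduce $K$, which is impossible. So the phase stops earlier, with $\Delta=0$ and $h'=h$. The bound on $y$ is that of Theorem 1. ∎

The outer iteration treats the multipliers as the phase treats the slacks.

**ALGORITHM II**

Data: $H$ and $\tau\ge0$.

Step 0: Set $y=0$, $B=\emptyset$ and $V=1+\|c\|+\tau H\|h\|$.

Step 1: Repeat $\ell$ times: replace $(x,y)$ by the result of PHASE $(y,V)$, and halve $V$.

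Step 2: Let $S$ index the rows of $G$ that lie in the row space of $G_B$. If $y_i\ge10HV$ for some $i\notin S$, add one such $i$ to $B$ and go to Step 1.

Step 3: Set $y_i=0$ for $i\notin S$. Then compute $\rho=c-\tau x-G^Ty$ and add $(G_B^T)^+\rho$ to $y_B$.

Step 4: Let $P=E-G_B^+G_B$. If $\tau=0$, set $V=\|Pc\|$. If $\tau>0$, set

$$x=G_B^+h_B+Pc/\tau,\qquad V=\tau H\|(Gx-h)_+\|.$$

If $V>0$, go to Step 1. Otherwise stop with $(x,y)$.

**THEOREM 3.** Assume that (1) is solvable and $H\ge H_A$. For every $\tau\ge0$, Algorithm II stops with a pair that solves $(c,h)$ exactly. It uses

$$O\big(nN^4H^2\log^4(NH)\big)$$

sweeps and solves $O(nN\log(NH))$ least squares problems, whose matrices are row submatrices of $G$ or their transposes. These bounds do not depend on $b$, $c$ or $\tau$.

**PROOF.** Call one execution of Step 1, together with the steps that follow it, a *round*. Let $V_0$ be the value of $V$ at its start. We claim that every round starts with

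$$y\ \text{ being } V_0\text{-optimal},\qquad y_i\ge10HV_0\quad(i\in B). \tag{20}$$

For the first round, Proposition 1c) gives $x'\in X$ with $\|x'\|\le H\|h\|$, and $(x',0)$ solves $(\tau x',h)$.

By Proposition 5, Step 1 moves $y$ by at most $6HV_0$. It ends with $V=2^{-\ell}V_0$ and a pair $(x,y)$ that solves $(c',h)$, where $\|c'-c\|\le V$. In particular $y_i\ge4HV_0$ for $i\in B$, so $x\in F_B$. If Step 2 enlarges $B$, then (20) holds for the next round.

Suppose instead that Step 3 is reached. Each multiplier that is set to zero is less than $10HV$, so

$$\|\rho\|\le V+10NHV\le\frac{V_0}{7NH}. \tag{21}$$

The correction of $y_B$ has norm at most $H\|\rho\|$. Hence the new $y$ is nonnegative, and $y_i\ge3HV_0$ for $i\in B$.

Every constraint in the support of this $y$ is active at $x$ and has its row in the row space of $G_B$. It is therefore active on all of $F_B$. Also

$$c-\tau x-G^Ty=P\rho=P(c-\tau x),$$

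and $P(x'-x)=x'-x$ for $x'\in F_B$. Consequently

$$(x',y)\ \text{ solves }\ \big(c-P(c-\tau x'),\,h\big)\qquad\text{for every }x'\in F_B. \tag{22}$$

Put $d_B=\min_{x'\in F_B}\|P(c-\tau x')\|$. Taking $x'=x$ gives $d_B\le\|\rho\|$. The value $V$ computed in Step 4 depends only on $B$, and we claim that

$$d_B\le V\le\sqrt N\,Hd_B. \tag{23}$$

For $\tau=0$ we have $V=d_B$. For $\tau>0$ let $\tilde x=G_B^+h_B+Pc/\tau$. Then $P(c-\tau x')=\tau(\tilde x-x')$ on $F_B$, so $d_B/\tau$ is the distance from $\tilde x$ to $F_B$. Moreover $V=\tau Hr_B(\tilde x)$. The two inequalities now follow from Proposition 1c) and from $\|G\|\le\sqrt N$.

By (21), (22) and (23), $y$ is $V$-optimal and $V\le V_0/7$. If $V>0$, this proves (20) for the next round. If $V=0$, the final $x$ belongs to $F_B$ and satisfies $P(c-\tau x)=0$. By (22), the final pair then solves $(c,h)$.

Two consecutive rounds cannot both reach Step 3, since they would compute the same positive value $V$, which would satisfy $V\le V/7$. The rows of $G_B$ are independent, so $B$ grows at most $n$ times. There are thus at most $2n+1$ rounds.

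Altogether there are at most $(2n+1)(2N+1)\ell^2$ SOR steps. Each has $1/\lambda=640N\ell H^2$ and takes $O(N^3H^2\ell^2)$ sweeps. Each phase solves at most $N+1$ least squares problems, and Steps 2 to 4 need $O(N)$ more in each round. This gives the stated counts. ∎

**COROLLARY 1.** If (1) is solvable, then $\bar x$ and an optimal dual solution can be computed exactly with $O(nN^4H_A^2\log^4(NH_A))$ sweeps and $O(nN\log^2(NH_A))$ least squares problems, without knowledge of $H_A$. If a bound $H\ge H_A$ is known, the counts are those of Theorem 3.

**PROOF.** Given $H\ge H_A$, run Algorithm II with $\tau=0$ to obtain $(x^*,y^*)$. Then run it with $\tau$ given by (7). By Proposition 3, the second run returns $\bar x$.

If no bound is known, try $H=1,2,4,\dots$. Abandon a trial if a phase exceeds $2N+1$ cycles, a run exceeds $2n+1$ rounds, or a multiplier becomes negative. Accept it if both final pairs satisfy (3) with data $(c,h)$ and have the same value of $c^Tx$.

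In an accepted trial the second point lies in $\bar X$ and minimizes (2) with $\tau>0$, so it equals $\bar x$. Some trial with $H<2H_A$ is accepted. Summing the bounds over the trials gives the result. ∎

**COROLLARY 2.** Let $A$ be totally unimodular and let (1) be solvable. For arbitrary real $b$ and $c$, two runs of Algorithm II find $\bar x$ with $O(n^4N^4\log^4N)$ sweeps and $O(nN\log N)$ least squares problems. For rational $b$ and $c$, Algorithm I finds $\bar x$ with one linear system and a number of sweeps polynomial in the input length.

**PROOF.** Take $H=n^{3/2}$ and apply Remark 1, Theorem 2 and Corollary 1. ∎

**REMARK 4.** No matrix has to be factorized. In exact arithmetic, conjugate gradients on the normal equations, started at zero, give the least norm solution of each of our least squares problems in at most $n$ iterations [19]. This work is smaller than the bounds for the sweeps. Both algorithms then store only $O(m+n)$ numbers besides the data.

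**REMARK 5.** Theorem 1 uses nothing about SOR except (8) and (9), so another method may be substituted. Since $\|M\|\le N$, the accelerated projected gradient method of [20] satisfies

$$f(y^t)-f(y^\circ)\le\frac{2N\|y^0-y^\circ\|^2}{(t+1)^2}.$$

Restarting it every $\lceil4\sqrt{N/\lambda}\rceil$ steps halves the distance to $y^\circ$. A last step from $y$ to $y^+=(y-\nabla f(y)/N)_+$ gives (8) for $y^+$, with $p=(NE-M)(y^+-y)$ and $\|p\|\le2N\|y-y^\circ\|$. The sweeps in Theorems 2 and 3 can thus be replaced by

$$O\big(N^{1/2}HL^{5/2}\log(NHL)\big)\qquad\text{and}\qquad O\big(nN^2H\log^{7/2}(NH)\big)$$

products with $G$ and $G^T$, respectively.
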